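# Local Linear Approximation Finds the Global MAP Estimate in Graphical Models from Every Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local linear approximation (LLA) is widely used for maximum a posteriori (MAP) estimation of sparse precision matrices. Existing guarantees of global optimality restrict the parameter to a spectral norm ball on which the problem is convex. We remove this restriction for a class of priors that includes completely monotone priors of generalized double Pareto type. With high probability the posterior has exactly one stationary point on the whole positive definite cone, and LLA converges to it from every starting point. For $q$ variables and maximum degree $d$, this holds at sample size $n\gtrsim d^2\log q$ under standard conditions. For an explicit non-log-concave prior, $O(\log^2(nq)+\log(1/\epsilon))$ iterations give accuracy $\epsilon$, uniformly over starting points. The prior needs a tail exponent of order $\log q$, and this order is sharp. With heavier tails, including those of the graphical horseshoe, LLA has exponentially many fixed points even on white noise.

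**Index Terms:** complete monotonicity, global convergence, graphical horseshoe prior, precision matrix estimation.

## I. Introduction

The zeros of a Gaussian precision matrix describe which pairs of variables are conditionally independent, so estimating this matrix is a basic step in learning a network from multivariate signals. When variables outnumber observations, shrinkage priors are a natural tool. Heavy-tailed priors reduce the bias on strong edges, but they make the search for the posterior mode a non-convex problem.

Let $Y\in\mathbb R^{n\times q}$ have independent $\mathcal N(0,\Sigma_0)$ rows. Write $\Omega_0=\Sigma_0^{-1}$ and $S=n^{-1}Y^TY$, and let $\mathcal M_q^+$ be the positive definite cone. Sagar, Datta, Banerjee and Bhadra [1] estimate $\Omega_0$ by the LLA algorithm of [2]. Their main result [1, Theorem 2] states that LLA finds the MAP estimate whenever the prior density of the off-diagonal entries is completely monotone. The proof identifies LLA with an expectation–maximization algorithm. This gives ascent of the posterior density but not global optimality, and Algorithm 1 of [1] accordingly describes its output as a local optimum.

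In this paper we prove the global statement for a class of priors, and show that some restriction on the prior is necessary. Theorem 2 gives uniqueness of the stationary point and convergence from every start, with an explicit iteration count. It allows connected graphs with $q$ exponentially large in $n$. Theorem 4 shows that complete monotonicity alone is not enough, and that the tail condition has the right order. Theorem 5 gives an error bound for the MAP estimate, which reaches the oracle rate $\sqrt{(q+s)/n}$ for $s$ sufficiently strong edges.

## II. Background and Motivation

Theory for non-convex penalties in Gaussian graphical models is of three kinds. The first shows that some local optimum is accurate [3], [4]. The second follows LLA from a specific start. Fan, Xue and Zou [5] reach the oracle estimator from an accurate initial estimate, and Sun, Tan, Liu and Zhang [6] reach the oracle rate from the graphical lasso when $n\gtrsim s\log q$. Neither identifies the output with the global optimum.

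The third kind is closest to this paper. Loh and Wainwright [7], [8] treat all stationary points under a side constraint on the spectral norm, and in [8] they obtain uniqueness. Gan, Narisetty and Liang [9] build such a constraint into a spike-and-slab prior to obtain a unique MAP estimate. In [8] and [9] the radius is chosen so that the objective is convex on the feasible set. In linear regression, Zhang and Zhang [10] identify the global optimum with the unique sparse local optimum. We impose no constraint and do not assume that competing stationary points are sparse.

**Remark 1.** Convexity is not available on the whole cone. Take a prior proportional to $(1+|x|/\eta)^{-\alpha}$, possibly multiplied by a Laplace density, and a matrix $\Omega$ with no zero entries. As $t\to\infty$, the negative log posterior at $t\Omega$ has second derivative asymptotic to $q\{n-\alpha(q-1)\}/(2t^2)$, which is negative in high dimensions. Moreover, $S$ is singular when $q>n$, so the likelihood alone does not keep stationary points bounded.

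## III. Connection between LLA and the Global MAP Estimate

Put a flat prior on the diagonal and a symmetric prior density $p$ on each $\omega_{ij}$, $i<j$. Let $\rho=-n^{-1}\log p$, shifted so that $\rho(0)=0$ when $p(0)<\infty$, and let $w=\rho'$ on $[0,\infty)$. The MAP estimate minimizes

$$F(\Omega)=\operatorname{tr}(S\Omega)-\log\det\Omega+\sum_{i\ne j}\rho(|\omega_{ij}|),\qquad \Omega\in\mathcal M_q^+. \tag{1}$$

The objective in [1] counts each pair twice, which amounts to replacing $p$ by $p^2$. LLA iterates $\Omega^{(t+1)}=\mathcal T(\Omega^{(t)})$, where

$$\mathcal T(\Omega)=\operatorname*{argmin}_{\Theta\in\mathcal M_q^+}\Big\{\operatorname{tr}(S\Theta)-\log\det\Theta+\sum_{i\neq j}w(|\omega_{ij}|)\,|\theta_{ij}|\Big\}. \tag{2}$$

We call $\Omega$ *stationary* if $G=\Omega^{-1}-S$ has zero diagonal and $G_{ij}\in w(|\omega_{ij}|)\operatorname{Sign}(\omega_{ij})$ for $i\ne j$, where $\operatorname{Sign}(0)=[-1,1]$. The stationary points are exactly the fixed points of $\mathcal T$.

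Our condition on the prior is the following.

**(P)** The function $w$ is positive, non-increasing and $\mu$-Lipschitz, $w(0)=\lambda$, and $xw(x)$ is non-decreasing.

The main example is the completely monotone family

$$p(x)\propto e^{-n\kappa|x|}(1+|x|/\eta)^{-\alpha},\qquad \lambda=\kappa+\frac{\alpha}{n\eta},\qquad \mu=\frac{\alpha}{n\eta^2}. \tag{3}$$

For $\kappa=0$ this is the generalized double Pareto prior [11].

Let $E$ be the set of off-diagonal pairs $(i,j)$ with $\omega_{0,ij}\ne0$, and let $\bar E$ be $E$ together with the diagonal. Put $s=|E|$ and $\omega_{\min}=\min_E|\omega_{0,ij}|$, with $w(\omega_{\min})=0$ if $E$ is empty. Let $d$ be the largest number of non-zero entries in a row of $\Omega_0$. Write $\|\cdot\|_\infty$ for the maximum absolute row sum, and set

$$a_n=\sqrt{\log q/n},\qquad \Gamma=\Sigma_0\otimes\Sigma_0,\qquad \iota=\|\Gamma_{\bar E^c\bar E}(\Gamma_{\bar E\bar E})^{-1}\|_\infty .$$

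**Theorem 2.** *For every $M\ge2$ there is $K=K(M)$ with the following property. Let the eigenvalues of $\Omega_0$ lie in $[1/M,M]$, and let (P) hold with $\lambda\ge Ka_n$ and $\mu\le1/K$. Assume one of:*

**(A)** *$\lambda^2(s+1)\le1/K$;*

**(B)** *$\lambda d\le1/K$, the norms $\|\Omega_0\|_\infty$, $\|\Sigma_0\|_\infty$, $\|(\Gamma_{\bar E\bar E})^{-1}\|_\infty$ are at most $M$, and $\iota\,w(\omega_{\min})\le(1-1/M)\lambda$.*

*Then, with probability at least $1-K/q$, the following hold simultaneously for all $\Omega^{(0)}\in\mathcal M_q^+$.*

1. *$F$ has exactly one stationary point in $\mathcal M_q^+$. It is the global minimizer $\hat\Omega^{\rm MAP}$.*
2. *With $t_0=\lfloor F(\Omega^{(0)})-\min F\rfloor+1$,*
$$\|\Omega^{(t_0+k)}-\hat\Omega^{\rm MAP}\|_F\le2^{-k}\qquad\text{for all }k\ge1 .$$
*If $\inf w\ge\kappa>0$, the same bound holds with $t_0=\lceil K\log^2(q/\kappa)\rceil$, which does not depend on $\Omega^{(0)}$.*
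3. *The iterates of the coordinate-wise version of LLA, Algorithm 1 of [1], also converge to $\hat\Omega^{\rm MAP}$.*

**Corollary 3.** *Take the prior (3) with $\alpha=K^3\log q$, $\eta=K^2a_n$ and $\kappa=1/n$, and let the eigenvalues of $\Omega_0$ lie in $[1/M,M]$. For a sufficiently large $K'=K'(M)$, suppose that either*

- *$n\ge K'(s+1)\log q$, or*
- *$n\ge K'd^2\log q$, the three norm bounds in (B) hold, and $\iota\le1-1/M$ or $\omega_{\min}\ge K'a_n$.*

*Then, with probability at least $1-K/q$, LLA from any starting point is within Frobenius distance $\epsilon$ of the global MAP estimate after $O(\log^2(nq)+\log(1/\epsilon))$ iterations.*

The proofs are in the Supplementary Material. Case (A) needs no condition on signal strength or incoherence. For $\lambda\asymp a_n$ it is weaker than $(q+s)\log q=o(n)$, the regime in which the rate of [1, Theorem 4] tends to zero. Case (B) covers both the incoherence condition of [12] and a minimum signal condition of the type used in [8].

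The proof shows that an LLA step which barely lowers $F$ must end at a matrix of bounded spectral norm, where $F$ is convex. In the first-order conditions, each large spurious entry contributes a large multiple of $\log q/n$. We show that the noise contributes only a fixed multiple of $\log q/n$ per entry, *however large the entries are*. The uniformity in magnitude comes from counting sign patterns of polynomials.

## IV. Heavier Tails and the Graphical Horseshoe

In (3) with $\kappa=0$, the conditions of Theorem 2 force $\alpha\ge K^3\log q$. The next result shows that this order cannot be reduced. An infinite weight in (2) is understood to force the entry to zero.

**Theorem 4.** *Let $\Omega_0=I$, $q\to\infty$ and $\log q=o(n)$, and fix $\varepsilon\in(0,1)$. Let $w$ be positive, continuous and non-increasing on $(0,\infty)$, with*

$$w(0+)\in[3a_n,\infty],\qquad w(a_n)\le(1-\varepsilon)a_n .$$

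*With probability tending to one, LLA has at least $2^{\lfloor q^{\varepsilon/4}\rfloor}$ fixed points. If $p(0)<\infty$, these points are local minimizers of $F$, and at most one of them is a global minimizer.*

*The hypotheses hold for (3) with $\kappa=0$, $\lambda\ge3a_n$ and $\alpha\le(1-\varepsilon)\log q$. They also hold for the horseshoe prior with any global scale.*

Thus [1, Theorem 2] is false if it is read as a statement about the global MAP estimate for all completely monotone priors. For the horseshoe there is a further difficulty. Its density has a pole at zero, so $F=-\infty$ at every matrix with a zero off-diagonal entry, and (1) does not single out an estimate.

## V. Consistency of the MAP Estimator

**Theorem 5.** *Under the conditions of Theorem 2, with $M$ fixed and $q\to\infty$,*

$$\|\hat\Omega^{\rm MAP}-\Omega_0\|_F^2=O_P\Big(\frac{q+s}{n}+\sum_{(i,j)\in E}w(|\omega_{0,ij}|)^2\Big).$$

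*Under (B), on the event of Theorem 2, $\hat\Omega^{\rm MAP}$ has no false edges and its entrywise error is at most $2M\lambda$. It therefore recovers the graph exactly if $\omega_{\min}>2M\lambda$.*

For the prior of Corollary 3 the rate is at most $\sqrt{(q+s\log q)/n}$, and it is $\sqrt{(q+s)/n}$ when $\omega_{\min}\gtrsim\log q/\sqrt n$. The rate stated for the horseshoe in [1, Theorem 4] is $\sqrt{(q+s)\log q/n}$. Oracle rates were known for specially initialized LLA [5], [6]. Here they hold for the unconstrained global mode, and hence for the limit of every LLA run.

## VI. Concluding Remarks

LLA is a fast global optimizer for high-dimensional graphical models when the prior thresholds the noise, has limited concavity, and has a tail exponent of order at least $\log q$. No spectral constraint, warm start or averaging over random starts is then needed. The guarantee does not extend to the horseshoe, by Theorem 4. We have not optimized $K$, and the exact constant in the threshold for $\alpha/\log q$ remains open. We also do not know whether a polylogarithmic iteration bound holds for $\kappa=0$ from polynomially bounded starting points.

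---

# Supplementary Material

## S.I. Proof of Theorem 2 and Corollary 3

We write $\langle X,Z\rangle=\operatorname{tr}(X^TZ)$, $\|X\|$ for the spectral norm, and $|X|_1$, $|X|_\infty$ for entrywise norms. Blocks such as $X_{AA}$ are padded with zeros when needed. Constants $C$ depend only on $M$, and $K$ is chosen last. We may assume $q>K$ and $\mu=1/K$.

Put $W=S-\Sigma_0$, $\nu=C_0a_n$ and $\xi=\nu^2+1/q$. The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [13]. A union bound gives $C_0=C_0(M)\ge1$ such that, with probability at least $1-1/q$,

$$|W|_\infty\le\nu,\qquad \|W_{\mathcal{II}}\|\le\nu\sqrt{|\mathcal I|}\quad\text{for all index sets with }|\mathcal I|\le\nu^{-2}. \tag{S1}$$

Taking $K$ large makes $\lambda$, $\mu$, $\nu/\lambda$ and $\xi$ as small as we wish. By (P),

$$yw(y)\ge\tfrac12\lambda\min(y,h)\qquad\text{whenever }\mu h\le\lambda/2 . \tag{S2}$$

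### A. Existence of a minimizer, and one LLA step

**Lemma 6.** *Almost surely, the sublevel sets of $F$ are compact subsets of $\mathcal M_q^+$.*

*Proof.* If $q\le n$ then $S\succ0$ and the claim is clear. Let $q>n$, and allow constants in this proof to depend on the data and the prior.

Put $v=\langle S,\Omega\rangle$. The $j$th column of $\Omega$ satisfies $\|Y\Omega_j\|^2\le nv\,\omega_{jj}$. Let $m_j$ be the $n$th largest off-diagonal modulus in that column. Any $n$ columns of $Y$ are linearly independent, so $\|Y\Omega_j\|\ge b\,\omega_{jj}-m_j/b$ for some $b>0$. Hence $\omega_{jj}\le4nv/b^2$ or $m_j\ge b^2\omega_{jj}/2$.

By (S2), $n\rho(y)\ge2\log(1+y)-\text{const}$. In both cases, therefore,

$$\sum_{i\ne j}\rho(|\omega_{ij}|)\ge2\log(1+\omega_{jj})-2\log(1+v)-\text{const}\qquad\text{for each fixed }j.$$

Hadamard's inequality gives $F\ge v-2q\log(1+v)+\sum_j\log(1+\omega_{jj})-\text{const}$. So sublevel sets are bounded, and the term $-\log\det\Omega$ keeps them away from the boundary. ∎

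The objective in (2) is strictly convex. For small $t>0$ it dominates $\langle(1-t)S+t\operatorname{diag}S,\Theta\rangle-\log\det\Theta$, so $\mathcal T$ is well defined. Up to a constant it majorizes $F$, with equality at $\Omega$, so a minimizer of $F$ is stationary.

From now on, for an arbitrary $\Omega^-\in\mathcal M_q^+$, we write

$$\Omega=\mathcal T(\Omega^-),\quad \Sigma=\Omega^{-1},\quad G=\Sigma-S,\quad D=F(\Omega^-)-F(\Omega),\quad H=2+\log_+\frac{\max_{i\ne j}|\omega_{ij}|}{\lambda}.$$

Stationary points are the case $\Omega^-=\Omega$, $D=0$.

**Lemma 7.** *We have $G_{ii}=0$, $|G|_\infty\le\lambda$ and $G_{ij}\omega_{ij}\ge0$. There are numbers $g_{ij}\ge0$, $i\ne j$, with sum at most $D$, such that*

$$\pi_{ij}:=G_{ij}\omega_{ij}+g_{ij}\ge\tfrac14|\omega_{ij}|\,w(|\omega_{ij}|), \tag{S3}$$

$$\rho(|\omega_{ij}|)-\rho(|z|)-G_{ij}(\omega_{ij}-z)\le\mu(\omega_{ij}-z)^2+g_{ij}\qquad(z\in\mathbb R). \tag{S4}$$

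*Proof.* Let $x=|\omega^-_{ij}|$ and $y=|\omega_{ij}|$. Optimality in (2) gives $G_{ii}=0$ and $G_{ij}=w(x)\sigma$ with $\sigma\in\operatorname{Sign}(\omega_{ij})$. Let

$$g_{ij}=\rho(x)+w(x)(y-x)-\rho(y)=\int_y^x\{w(t)-w(x)\}\,dt .$$

Comparing the objective of (2) at $\Omega$ and at $\Omega^-$ gives $\sum g_{ij}\le D$.

If $w(x)\ge w(y)/4$, then (S3) is immediate. Otherwise, (P) gives $w\ge w(y)/2$ on $[y,2y]$. So $x>2y$ and $g_{ij}\ge yw(y)/4$.

The function $\rho(|t|)+\mu t^2/2$ is convex. Hence the left side of (S4), with $w(y)\sigma$ in place of $G_{ij}$, is at most $\mu(\omega_{ij}-z)^2/2$. The Lipschitz property gives $(w(x)-w(y))^2\le2\mu g_{ij}$. So the replacement costs at most $g_{ij}+\mu(\omega_{ij}-z)^2/2$. ∎

Let $\hat\Omega$ be stationary, with corresponding $\hat\Sigma$ and $\hat G$, and put $\Delta=\Omega-\hat\Omega$. Adding (S4) for $\Omega$ and for $\hat\Omega$ gives

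$$(\hat G_{ij}-G_{ij})\Delta_{ij}\le2\mu\Delta_{ij}^2+g_{ij}. \tag{S5}$$

By convexity of the negative log-likelihood,

$$F(\Omega)-F(\hat\Omega)\le\sum_{i\ne j}\{\rho(|\omega_{ij}|)-\rho(|\hat\omega_{ij}|)-G_{ij}\Delta_{ij}\}.$$

Also $\rho(y)\le\{2+\log_+(y/\lambda)\}\,yw(y)$, because $w\ge\lambda/2$ on $[0,\lambda]$ and $tw(t)$ is non-decreasing. Therefore

$$F(\Omega)-F(\hat\Omega)\le\sum_{i\ne j}\min\big\{\mu\Delta_{ij}^2+g_{ij},\ \ 2\lambda|\Delta_{ij}|,\ \ 4H\pi_{ij}+\lambda|\hat\omega_{ij}|\big\}. \tag{S6}$$

### B. A noise bound that is uniform over the cone

For symmetric $X$, call the eigenvalues $x_k$ of $\tilde X=\Sigma_0^{1/2}X\Sigma_0^{1/2}$ its *whitened eigenvalues*. Define

$$J_R(X)=\sum_k\frac{x_k^2}{R+x_k},\qquad \Phi_t(X)=\sum_{i,j}\min(t|X_{ij}|,t^2).$$

We use Warren's theorem [14] in the form given in [15]: if $m\ge N$, then $m$ real polynomials of degree at most $r$ in $N$ variables take at most $(8erm/N)^N$ sign patterns in $\{-1,0,1\}^m$.

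**Lemma 8.** *Fix $\theta\in(0,1]$ and $k_0\le q$. Outside an event of probability $1/q$, the following implication holds. Suppose $|W|_\infty\le\nu$ and $(W+\theta\Sigma_0)_{\mathcal{II}}\succeq0$ for all $|\mathcal I|\le k_0$. Then, for every $R\ge1$ and every $X\succeq-R\Omega_0/2$ with at most $k_0$ non-zero rows,*

$$\langle W,X\rangle\ge-\theta J_R(X)-\frac{CR}{\theta}\{\Phi_\nu(X)+\xi\}. \tag{S7}$$

*Proof.* Since $J_R(X)=RJ_1(X/R)$ and $\Phi_\nu(X/R)\le\Phi_\nu(X)$, we may take $R=1$. We must bound from below

$$Q(X):=\langle W,X\rangle+\theta J_1(X)=\langle W+\theta\Sigma_0,X\rangle+\theta\{\langle\Omega_0,(\Omega_0+X)^{-1}\rangle-q\}.$$

*Step 1: truncation.* Write $X=V+U$, where $V$ keeps the entries of modulus greater than $\nu$. Let $N$ be the number of non-zero entries of $V$ on or above the diagonal, so that $N\nu^2+\nu|U|_1\le\Phi_\nu(X)$. Put $\Theta=\Omega_0+X\succeq I/(2M)$. We have $\|\Omega_0+U\|\le2q$, and so $V\succeq-2qI$.

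Let $T=q^8$ and $f_T(V)=V(I+V/T)^{-1}$. Then

$$v^Tf_T(V)v=\min_u\{u^TVu+T\|u-v\|^2\}.$$

Define $X^\flat=f_{2T}(V)+U$. The matrix $X-X^\flat$ is positive semidefinite, and both it and $X^\flat$ vanish outside the non-zero rows of $X$. For all vectors $u,v$,

$$u^T(\Omega_0+U)u-v^T(\Omega_0+U)v\le4q\|v\|\|u-v\|+2q\|u-v\|^2\le q^{-4}\|v\|^2+T\|u-v\|^2 .$$

The variational formula therefore gives $\Omega_0+X^\flat\succeq f_T(\Theta)-q^{-4}I$. Since $f_T(\Theta)^{-1}=\Theta^{-1}+I/T\preceq3MI$, we get $\Omega_0+X^\flat\succ0$ and $(\Omega_0+X^\flat)^{-1}\preceq\Theta^{-1}+Cq^{-4}I$. The second expression for $Q$ now yields

$$Q(X)\ge Q(X^\flat)-1/q .$$

*Step 2: counting cells.* Put two admissible matrices $X$ in the same cell if they share the support of $V$ and all the integers $\lfloor q^4f_{2T}(V)_{ij}\rfloor$.

For a fixed support, $f_{2T}(V)_{ij}=P_{ij}/\det(2TI+V)$. The numerator and the positive denominator are polynomials of degree at most $q$ in $N$ variables, and the ratio has modulus at most $2T$. The cell is thus determined by the signs of the at most $5q^{14}$ polynomials

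$$q^4P_{ij}-l\det(2TI+V),\qquad l\in\mathbb Z,\ |l|\le2q^{12}.$$

There are at most $q^{2N}$ supports. By Warren's theorem there are at most $q^{18N}$ cells for each $N$.

In each cell fix a non-random $X_*$ that minimizes $\theta J_1(X^\flat)+\nu|U|_1$ to within $1/q$. For $X$ in that cell,

$$\langle W,X^\flat-X_*^\flat\rangle\ge-q^{-2}-\nu|U|_1-\nu|U_*|_1 .$$

By the choice of $X_*$, it follows that

$$Q(X^\flat)\ge Q(X_*^\flat)-2\nu|U|_1-2/q .$$

*Step 3: one representative.* Let $x_k>-1$ be the whitened eigenvalues of $X_*^\flat$, and set

$$B=X_*^\flat-X_*^\flat(2\Omega_0+X_*^\flat)^{-1}X_*^\flat .$$

Its whitened eigenvalues are $b_k=2x_k/(2+x_k)\in(-2,2)$. The matrix $X_*^\flat-B$ is positive semidefinite with at most $k_0$ non-zero rows. So

$$Q(X_*^\flat)\ge\langle W,B\rangle+\theta\sum_k\Big(b_k-\frac{x_k}{1+x_k}\Big)\ge\langle W,B\rangle+\frac\theta4\sum_kb_k^2 .$$

With $\gamma=\theta/8$,

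$$\log\mathbb E\,e^{-n\gamma\langle W,B\rangle}=n\sum_k\{\gamma b_k-\tfrac12\log(1+2\gamma b_k)\}\le n\gamma\cdot\frac\theta4\sum_kb_k^2 .$$

Hence $\langle W,B\rangle+\frac\theta4\sum b_k^2<-160(N+1)a_n^2/\theta$ has probability at most $q^{-20(N+1)}$. The sum of these probabilities over all cells and all $N$ is at most $1/q$. Combining the three steps proves (S7). ∎

We work on the event that (S1) holds and that Lemma 8 applies for two choices of $(\theta,k_0)$. The first is $(1,q)$, whose hypothesis is just $S\succeq0$. The second is $\theta=\varepsilon$, $k_0=\min\{q,\lfloor(\varepsilon/(M\nu))^2\rfloor\}$, whose hypothesis follows from (S1). The constant $\varepsilon=\varepsilon(M)$ is fixed in Part D. This event has probability at least $1-3/q$, and the rest of the proof is deterministic.

**Proposition 9.** *There is a stationary point $\hat\Omega$ such that, for every $\Omega^-\in\mathcal M_q^+$,*

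$$\|\Omega\|\le C\ \text{ if }D\le1,\qquad\text{and}\qquad F(\Omega)-F(\hat\Omega)\le CH(1+D). \tag{S8}$$

### C. Proof of Proposition 9 under (B)

*Step 1: a stationary point near $\Omega_0$.* This is the primal–dual witness construction of [12], [8]. Let $\mathcal B$ be the set of symmetric $X$ supported on $\bar E$ with $|X|_\infty\le2M\lambda$. For $X\in\mathcal B$ we have $\|X\|_\infty\le\delta:=2M/K$, so $\Omega_0+X\succ0$ and $\|(\Omega_0+X)^{-1}\|_\infty\le2M$. Moreover

$$(\Omega_0+X)^{-1}=\Sigma_0-\Sigma_0X\Sigma_0+\mathcal R(X),\qquad \mathcal R(X)=\Sigma_0X\Sigma_0X(\Omega_0+X)^{-1},$$

and $|\mathcal R(X)|_\infty\le C\lambda/K$.

Map $X$ to the set of all $(\Gamma_{\bar E\bar E})^{-1}(\mathcal R(X)-W-G')_{\bar E}$, where $G'$ is symmetric with zero diagonal and $G'_{ij}\in w(|\omega_{0,ij}+X_{ij}|)\operatorname{Sign}(\omega_{0,ij}+X_{ij})$ on $E$. This map has a closed graph and non-empty convex values contained in $\mathcal B$. By Kakutani's theorem it has a fixed point $X$.

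The matrix $\hat\Omega=\Omega_0+X$ satisfies the stationarity conditions on $\bar E$. On $E$ we have $|G'_{ij}|\le w(\omega_{\min})+2M\mu\lambda$. Off $\bar E$, since $\iota\le M^3$,

$$|(\hat\Sigma-S)_{ij}|\le\iota\,w(\omega_{\min})+C\lambda/K\le\lambda .$$

So $\hat\Omega$ is stationary. With $\Xi=\Sigma_0-\hat\Sigma$ we have

$$\|\hat\Omega\|_\infty,\ \|\hat\Sigma\|_\infty\le2M,\qquad\|\Xi\|_\infty\le C\delta,\qquad|\Xi|_\infty\le2\lambda,\qquad\hat G=-W-\Xi .$$

*Step 2: heavy columns.* Let $\ell_j=\sum_i|\omega_{ij}|$, $r=160M$, $h=4Mr\lambda$ and $A=\{j:\ell_j>r\}$. Let $\mathcal U$ be the set of pairs with at least one index in $A$. Split $\Delta=\Delta_{AA}+\Delta_\times+\Delta'$, where $\Delta'=\Delta_{A^cA^c}$ and $\Delta_\times$ holds the two cross blocks. Define

$$P=\lambda\sum_{\mathcal U}\min(|\Delta_{ij}|,h),\qquad\Pi=\sum_{\mathcal U}G_{ij}\Delta_{ij}.$$

As in the entrywise analysis of [16], the identity $\Delta=\hat\Omega(\hat G-G)\Omega$ and symmetry give $|\Delta_{ij}|\le4M\lambda\min(\ell_i,\ell_j)$. So the entries of $\Delta_\times$ have modulus at most $h$. For $j\in A$,

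$$\sum_i\min(|\Delta_{ij}|,h)\ge\frac r{\ell_j}\sum_i|\Delta_{ij}|\ge\frac r{\ell_j}(\ell_j-2M)\ge\frac r2 .$$

Consequently

$$\lambda|A|\le2P/r,\qquad\lambda|\Delta_\times|_1\le P,\qquad\|\Delta_\times\|_F^2\le CP,\qquad\|\Xi_{AA}\|_F^2\le C\delta P. \tag{S9}$$

By (S2) and (S3), for $i\ne j$,

$$G_{ij}\Delta_{ij}\ge\tfrac\lambda8\min(|\Delta_{ij}|,h)-g_{ij}-\tfrac98\lambda|\hat\omega_{ij}| .$$

The diagonal contributes at most $\lambda h|A|$ to $P$, and $h\le1$ for large $K$. Also $\sum_{\mathcal U}|\hat\omega_{ij}|\le4M|A|$. Hence

$$\Pi\ge P/8-5M\lambda|A|-D\ge P/16-D. \tag{S10}$$

*Step 3: an upper bound for $\hat J:=\langle\hat\Sigma-\Sigma,\Delta\rangle=\langle\hat G-G,\Delta\rangle$.* Take $R\ge4M^2$, so that $\Delta_{AA}\succeq-2MI\succeq-R\Omega_0/2$. Let $x_k$ be the whitened eigenvalues of $\Delta_{AA}$, and set

$$z_k=\frac R{R+x_k}\in(0,2],\qquad\zeta=\sum_k(1-z_k)^2,\qquad Z=\Sigma_0^{1/2}\big(I+\Sigma_0^{1/2}\Delta_{AA}\Sigma_0^{1/2}/R\big)^{-2}\Sigma_0^{1/2}.$$

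Then $0\preceq Z\preceq4MI$ and $\|Z-\Sigma_0\|_F^2\le9M^2\zeta$. The identity $x_kz_k=x_kz_k^2+R(1-z_k)^2$ gives

$$\langle\Sigma_0,\Delta_{AA}\rangle-J_R(\Delta_{AA})=\langle Z,\Delta_{AA}\rangle+R\zeta .$$

Since $\Phi_\nu(\Delta_{AA})\le\nu P/\lambda$, inequality (S7) with $\theta=1$ yields

$$\langle\hat G,\Delta_{AA}\rangle\le\langle\hat\Sigma-Z,\Delta_{AA}\rangle-R\zeta+CR(\nu P/\lambda+\xi).$$

By (S9), $\langle\hat G,\Delta_\times\rangle\le\nu|\Delta_\times|_1+2h\|\Xi\|_\infty|A|\le(\nu/\lambda+C\delta)P$. Using (S5) on $A^c\times A^c$, we obtain

$$\hat J\le\langle\hat\Sigma-Z,\Delta_{AA}\rangle-R\zeta-\Pi+2\mu\|\Delta'\|_F^2+D+C(\delta+R\nu/\lambda)P+CR\xi. \tag{S11}$$

*Step 4: a lower bound for $\hat J$.* For any square matrix $\Lambda$, expanding $\|\Sigma^{1/2}\hat\Omega^{1/2}-\Omega^{1/2}\Lambda\hat\Sigma^{1/2}\|_F^2\ge0$ gives

$$\hat J\ge\langle\hat\Sigma-\Lambda\hat\Sigma\Lambda^T,\Delta\rangle-\operatorname{tr}\{(\Lambda-I)\hat\Sigma(\Lambda-I)^T\hat\Omega\}.$$

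We have $\|\Delta'\|\le r+2M$. So for $0<t\le1/\{2M(r+2M)\}$, the block $Z'=\hat\Sigma_{A^cA^c}-t\Delta'$ satisfies $0\preceq Z'\preceq3MI$. Choose

$$\Lambda=\operatorname{diag}\big((Z_{AA})^{1/2}(\hat\Sigma_{AA})^{-1/2},\ (Z')^{1/2}(\hat\Sigma_{A^cA^c})^{-1/2}\big).$$

Then $\|\Lambda\|\le C$, and the diagonal blocks of $\Lambda\hat\Sigma\Lambda^T$ are $Z_{AA}$ and $Z'$. The standard bound $\|X_1^{1/2}-X_2^{1/2}\|_F\le\|X_2^{-1}\|^{1/2}\|X_1-X_2\|_F$ and (S9) give

$$\|\Lambda-I\|_F^2\le C(\zeta+\delta P+t^2\|\Delta'\|_F^2).$$

The cross blocks contribute at most $C\|\Lambda-I\|_F\|\Delta_\times\|_F\le P/64+C\|\Lambda-I\|_F^2$ in modulus. Therefore

$$\hat J\ge\langle\hat\Sigma-Z,\Delta_{AA}\rangle+t\|\Delta'\|_F^2-P/64-C(\zeta+\delta P+t^2\|\Delta'\|_F^2). \tag{S12}$$

*Step 5: conclusion.* The constants in (S11) and (S12) do not depend on $t$ or $R$. Fix $t$ small and $R$ large in terms of $M$, and then take $K$ large. The two bounds give

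$$\tfrac t4\|\Delta'\|_F^2+12\zeta+\Pi\le P/32+D+1 .$$

With (S10), this implies

$$\tfrac t4\|\Delta'\|_F^2+12\zeta+P/32\le2D+1,\qquad\Pi\le3D+2 .$$

If $D\le1$, then $\zeta\le1/4$, so every $x_k\le R$. Hence

$$\|\Omega\|\le\|\Omega_{AA}\|+\|\Omega_{A^cA^c}\|\le2M+MR+r .$$

For the second part of (S8), use the first bound in (S6) off $\mathcal U$ and the third bound on $\mathcal U$. The off-diagonal sum of $\pi_{ij}$ over $\mathcal U$ is at most $\Pi+D+4M\lambda|A|\le C(1+D)$, and $\lambda\sum_{\mathcal U}|\hat\omega_{ij}|\le CP$. ∎

### D. Proof of Proposition 9 under (A)

Let $\hat\Omega$ be a minimizer of $F$.

*Step 1: a basic inequality.* Let $A$ consist of the vertices that meet $E$, together with those $i$ for which $|\omega_{ij}|>\lambda$ for some $j\ne i$. Then $\Omega_0$ is block diagonal with respect to $(A,A^c)$, and its $A^c$ block is diagonal. Put $X=(\Omega-\Omega_0)_{AA}$, with whitened eigenvalues $x_k>-1$, and let $J=J_1(X)$.

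Obtain $\Omega^\circ$ from $\Omega_0$ by replacing $\omega_{0,ii}$ with $1/S_{ii}$ for $i\notin A$, and let $\Sigma^\circ$ be its inverse. Define

$$J'=\langle\Sigma^\circ_{A^cA^c},\Omega_{A^cA^c}\rangle+\langle\Omega^\circ_{A^cA^c},(\Omega_{A^cA^c})^{-1}\rangle-2|A^c|\ge0,\qquad\Pi=\sum_{(i,j)\notin\bar E}\pi_{ij}.$$

By (S2) and (S3), $\sum_{\bar E^c}\min(\lambda|\omega_{ij}|,\lambda^2)\le8\Pi$. Thus $\lambda^2|A|\le\lambda^2s+8\Pi$ and $\Phi_\lambda(X)\le16\Pi+2$.

Each diagonal block of $\Sigma$ dominates the inverse of the corresponding block of $\Omega$. Hence

$$J+J'\le\langle\Sigma^\circ-\Sigma,\Omega-\Omega^\circ\rangle=-\langle S-\Sigma^\circ+G,\Omega-\Omega^\circ\rangle .$$

The matrix $S-\Sigma^\circ$ equals $W$, except that it vanishes on the diagonal of $A^c$. Off-diagonal entries of $\Omega$ outside $A\times A$ have modulus at most $\lambda$, so their noise term is at most $8\nu\Pi/\lambda\le\Pi/2$. We obtain

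$$J+J'+\langle W,X\rangle+\Pi/2\le D-\sum_EG_{ij}X_{ij}. \tag{S13}$$

*Step 2: a rough bound.* Let $u=\sum_k\min(x_k^2,1)+\Phi_\lambda(X)$. Then $u\le2J+16\Pi+2$ and $\Phi_\nu(X)\le\nu u/\lambda$. By (S7) with $\theta=1$ and $R=2$,

$$J+\langle W,X\rangle\ge\tfrac16\sum_k\min(x_k^2,1)-C(\nu u/\lambda+\xi).$$

Also $\sum_EG_{ij}\omega_{0,ij}\le M\lambda s\le M/\lambda$. So (S13) gives

$$u+\sum_{i\ne j}\pi_{ij}\le C(D+1/\lambda). \tag{S14}$$

*Step 3: a sharper bound when $D\le1/\lambda$.* Now $u\le C/\lambda$. Write $X=B+L$, where $L=(X-I)_+$ is the spectral positive part. By Ostrowski's theorem, the ordered eigenvalues of $X$ equal the $x_k$ up to factors in $[1/M,M]$. Hence

$$B\succeq-MI,\qquad\operatorname{rank}L+\|B\|_F^2\le Cu,\qquad\operatorname{tr}L\le CJ,$$

$$\sum_{i,j}\min(L_{ij}^2,\lambda^2)\le2\|B\|_F^2+2\Phi_\lambda(X)\le Cu .$$

Let $\mathcal I=\{i:L_{ii}>\lambda\}$ and $\mathcal J=\mathcal I^c$. Rescale the rows and columns of $L_{\mathcal{II}}$ so that its diagonal entries equal $\lambda$. The resulting matrix has rank at most $Cu$ and entries of modulus at most $\min(|L_{ij}|,\lambda)$. Its trace is at most the square root of its rank times its Frobenius norm, so $\lambda|\mathcal I|\le Cu$. Thus

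$$|\mathcal I|\le C/\lambda^2\le(\varepsilon/(M\nu))^2$$

for large $K$.

On $\mathcal J\times\mathcal J$ we have $|L_{ij}|\le\lambda$, so $\|L_{\mathcal{JJ}}\|_F^2+\|X_{\mathcal{JJ}}\|_F^2\le Cu$. Since $\lambda|x|\le\min(\lambda|x|,\lambda^2)+x^2$, this gives $|\langle W,X_{\mathcal{JJ}}\rangle|\le C\nu u/\lambda$.

Let $P_{\mathcal I}$ and $P_{\mathcal J}$ be the coordinate projections. Put $\Lambda=\varepsilon^{1/2}P_{\mathcal I}+\varepsilon^{-1/2}P_{\mathcal J}$ and $R=\varepsilon^{-3}$, with $\varepsilon\le1/(2M)$. Then

$$X=\Lambda X\Lambda+(1-\varepsilon)X_{\mathcal{II}}-(\varepsilon^{-1}-1)X_{\mathcal{JJ}}. \tag{S15}$$

The function $x-x^2/(R+x)$ is increasing. So for $X_1\succeq-R\Omega_0/2$ and $X_2\succeq0$,

$$J_R(X_1+X_2)\le J_R(X_1)+\langle\Sigma_0,X_2\rangle\le C\|X_1\|_F^2/R+C\operatorname{tr}X_2 .$$

With $X_1=B_{\mathcal{II}}$ and $X_2=L_{\mathcal{II}}$, this gives $J_R(X_{\mathcal{II}})\le C(u+J)$.

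Next, as in the block decomposition of [17], $\Lambda L\Lambda=OL^{1/2}\Lambda^2L^{1/2}O^T$ for some orthogonal $O$. Take

$$X_1=\Lambda B\Lambda+\varepsilon^{-1}OL^{1/2}P_{\mathcal J}L^{1/2}O^T,\qquad X_2=\varepsilon\,OL^{1/2}P_{\mathcal I}L^{1/2}O^T .$$

Then $X_1\succeq-(M/\varepsilon)I\succeq-R\Omega_0/2$, $\|X_1\|_F^2\le Cu/\varepsilon^2$ and $\operatorname{tr}X_2\le C\varepsilon J$. So $J_R(\Lambda X\Lambda)\le C\varepsilon(u+J)$.

Apply (S7) with $\theta=1$ to the first term of (S15), and with $\theta=\varepsilon$ to the second. The result is

$$\langle W,X\rangle\ge-C\varepsilon(u+J)-C_\varepsilon(\nu u/\lambda+\xi),$$

where $C$ does not depend on $\varepsilon$. Furthermore $\sum x_k^2\le(1+J)^2$, so

$$\Big|\sum_EG_{ij}X_{ij}\Big|\le\lambda\sqrt s\,\|X\|_F\le MK^{-1/2}(1+J).$$

Fix $\varepsilon$ small and then take $K$ large. Now (S13) gives

$$J+J'+\Pi\le C(1+D)\qquad\text{whenever }D\le1/\lambda. \tag{S16}$$

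*Step 4: conclusion.* Since $S_{ii}\ge1/(2M)$, (S16) bounds both diagonal blocks of $\Omega$ in spectral norm when $D\le1$. This proves the first part of (S8).

Applying (S16) to $\hat\Omega$, with $D=0$, gives $\lambda\sum_{i\ne j}|\hat\omega_{ij}-\omega_{0,ij}|\le C$. Here we use Cauchy–Schwarz on $E$, the bound on $\Pi$ for the other entries of modulus at most $\lambda$, and the bound on $\|X\|_F^2$ for the rest.

If $D\le1/\lambda$, use the second bound in (S6) on $E$ and the third off $E$, together with (S16). If $D>1/\lambda$, use the third bound everywhere, together with (S14) and $\lambda\sum_{i\ne j}|\hat\omega_{ij}|\le C+M\lambda s\le CD$. In both cases the second part of (S8) follows. ∎

### E. Completion of the proofs

For positive definite matrices,

$$\langle\hat\Sigma-\Sigma,\Delta\rangle=\operatorname{tr}(\hat\Sigma\Delta\Sigma\Delta)\ge\frac{\|\Delta\|_F^2}{\|\hat\Omega\|\,\|\Omega\|}. \tag{S17}$$

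For $D\le1$ and small $\mu$, combining (S5), (S8) and (S17) gives

$$\|\Delta\|_F\le C_1\sqrt D, \tag{S18}$$

with $C_1=C_1(M)\ge1$.

*Part 1.* Taking $D=0$ in (S18) shows that $\hat\Omega$ is the only stationary point. By Lemma 6 a global minimizer exists. It is stationary, so it equals $\hat\Omega$.

*Part 2.* Let $e_t=\|\Omega^{(t)}-\hat\Omega\|_F$. Monotonicity of $\operatorname{Sign}$ gives

$$(\hat G_{ij}-G_{ij})\Delta_{ij}\le\big|w(|\omega_{ij}^-|)-w(|\hat\omega_{ij}|)\big|\,|\Delta_{ij}| .$$

By (S17), it follows that $e_{t+1}\le C\mu e_t(C+e_{t+1})$. For large $K$, therefore, $e_t\le C_1$ implies $e_{t+1}\le e_t/(2C_1)$. In view of (S18), it suffices to find $t\le t_0$ with

$$D_t:=F(\Omega^{(t-1)})-F(\Omega^{(t)})\le1 .$$

The $D_t$ are non-negative and sum to at most $F(\Omega^{(0)})-\min F$. This proves the claim for the first value of $t_0$.

Now suppose $w\ge\kappa$. Every matrix in the range of $\mathcal T$, including $\hat\Omega$, satisfies

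$$\kappa\sum_{i\ne j}|\omega_{ij}|\le\langle G,\Omega\rangle=q-\langle S,\Omega\rangle\le q .$$

Since $\kappa\le\lambda\le1$, we have $H\le C\log(q/\kappa)$ at every step. Put $\phi_t=F(\Omega^{(t)})-\min F$. By (S6), $\phi_1\le4q/\kappa$ for every starting point. While $D_t>1$, (S8) gives $\phi_t\le C\log(q/\kappa)\,(\phi_{t-1}-\phi_t)$, and so

$$\phi_t\le\Big(1-\frac1{C\log(q/\kappa)}\Big)\phi_{t-1}.$$

But $D_t>1$ requires $\phi_{t-1}>1$. Hence $D_t\le1$ for some $t\le C\log^2(q/\kappa)$.

*Part 3.* We use the classical descent argument of [18]. In Algorithm 1 of [1], a column is parametrized by its off-diagonal entries and the Schur complement of its diagonal entry. Each update minimizes the LLA majorant exactly in one of these coordinates, in which the majorant is strictly convex.

By (P), a full sweep is a continuous map of $\mathcal M_q^+$ into itself. It strictly lowers $F$ unless no coordinate moves. In that case the point is stationary, because the non-smooth term is separable and the diagonal is unpenalized. By Lemma 6 the iterates stay in a compact set, and by continuity a sweep cannot lower $F$ at a limit point. So every limit point equals $\hat\Omega$. This proves Theorem 2.

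*Corollary 3.* Here $w(x)=1/n+K^3a_n^2/(K^2a_n+x)$. So (P) holds with $\mu=1/K$ and $\lambda=Ka_n+1/n$. For large $K'$, the two sample size conditions give $\lambda^2(s+1)\le1/K$ and $\lambda d\le1/K$, respectively. The last condition of (B) is immediate if $\iota\le1-1/M$. If instead $\omega_{\min}\ge K'a_n$, then

$$\iota\,w(\omega_{\min})\le M^3(1/n+K^3a_n/K')\le\lambda/2$$

for large $K'$. Now apply Part 2 with $\kappa=1/n$. ∎

## S.II. Proof of Theorem 4

The correlations $r_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}$, $i<j$, are pairwise independent and have density proportional to $(1-r^2)^{(n-3)/2}$. Since $\log q=o(n)$,

$$\mathbb P(|r_{ij}|\ge ca_n)=q^{-c^2/2+o(1)}\qquad\text{for fixed }c>0 .$$

With probability tending to one, $\max_i|S_{ii}-1|=o(1)$ and $\max_{i\ne j}|S_{ij}|\le2.5a_n$.

Split the vertices into $m=\lfloor q^{\varepsilon/4}\rfloor$ groups of nearly equal size. In each group, the expected number of pairs with $|r_{ij}|\ge(2-\varepsilon/2)a_n$ is at least $q^{3\varepsilon/8+o(1)}$. By Chebyshev's inequality and a union bound, every group contains such a pair, except with probability at most $q^{-\varepsilon/8+o(1)}$. Select one pair from each group.

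For a selected pair, consider $F$ on the corresponding $2\times2$ block. Set $\omega_{ij}=-x\operatorname{sign}(S_{ij})$, minimize over the two diagonal entries, and call the value $\varphi(x)$. At the minimizer, the inverse of the block has diagonal $(S_{ii},S_{jj})$. Its off-diagonal modulus $\sigma(x)$ solves $\sigma=x(S_{ii}S_{jj}-\sigma^2)$. Therefore

$$\tfrac12\varphi'(x)=\sigma(x)-|S_{ij}|+w(x),\qquad\sigma(x)=(1+o(1))\,x\quad\text{on }[a_n,3a_n].$$

It follows that $\varphi'(a_n)<0<\varphi'(3a_n)$. So $\varphi$ attains its minimum over $[a_n,3a_n]$ at an interior point, which gives a stationary point and local minimizer of the block problem.

For any subset of the selected pairs, form the block diagonal matrix with these $2\times2$ blocks and with the remaining diagonal entries equal to $1/S_{ii}$. Off the blocks,

$$|G_{ij}|=|S_{ij}|\le2.5a_n<w(0+).$$

Hence all $2^m$ matrices are fixed points of LLA.

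Suppose $p(0)<\infty$. The last inequality is strict, so near each of these matrices, setting the off-block entries to zero does not increase $F$. Each matrix is therefore a local minimizer. Including a pair changes $F$ by $\min_{[a_n,3a_n]}\varphi-\varphi(0)$. Given $S_{ii}$ and $S_{jj}$, this quantity is strictly decreasing in $|S_{ij}|$, so almost surely it is non-zero for every pair. The changes add over pairs, so exactly one subset gives the smallest value.

For (3) with $\kappa=0$, we have $w(a_n)\le\alpha/(na_n)=\alpha a_n/\log q$. The horseshoe density with global scale $\tau$ is proportional to

$$\int_0^\infty\frac{e^{-v}}{v+x^2/(2\tau^2)}\,dv .$$

Thus $x^2p(x)$ is increasing, which gives $w(a_n)\le2a_n/\log q$. The density is completely monotone [1, Corollary 3], hence log-convex, and it is unbounded at zero. So $w$ is non-increasing and $w(0+)=\infty$. ∎

## S.III. Proof of Theorem 5

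Work on the event of Section S.I, and let $X=\hat\Omega-\Omega_0$. Define $G^\circ$ to have zero diagonal, entries $w(|\omega_{0,ij}|)\operatorname{sign}(\omega_{0,ij})$ on $E$, and entries $-W_{ij}$ off $\bar E$. Since $|W|_\infty\le\lambda$, we have $G^\circ_{ij}\in w(|\omega_{0,ij}|)\operatorname{Sign}(\omega_{0,ij})$ for all $i\ne j$.

Convexity of $\rho(|t|)+\mu t^2/2$ gives $\langle\hat G-G^\circ,X\rangle\ge-\mu\|X\|_F^2$. By (S8) and (S17),

$$C^{-1}\|X\|_F^2\le\langle\Sigma_0-\hat\Sigma,X\rangle=-\langle W+\hat G,X\rangle\le\|W+G^\circ\|_F\|X\|_F+\mu\|X\|_F^2 .$$

For large $K$ it follows that

$$\|X\|_F^2\le C\sum_{\bar E}W_{ij}^2+C\sum_Ew(|\omega_{0,ij}|)^2 .$$

Since $\mathbb EW_{ij}^2\le2M^2/n$, Markov's inequality gives the stated rate.

Under (B), uniqueness shows that $\hat\Omega^{\rm MAP}$ is the point constructed in Step 1 of Section S.I-C. That point is supported on $\bar E$ and lies within $2M\lambda$ of $\Omega_0$ entrywise. ∎
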